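# Limit Shapes of Clusters in Blurring Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blurring mean shift (BMS) algorithm contracts each cluster to a point, typically at a cubic rate. We ask what a cluster looks like while it contracts. We answer this for the Gaussian kernel, a class of its scale mixtures, and their truncations, for almost every finite data set in any dimension. The standardized cluster converges, and no principal axis shrinks with an exponent larger than twice that of the longest axis. When this bound is attained, the limit shape lies on a parabolic cylinder. For a thin cluster and the Gaussian kernel, the threshold for parabolic collapse is that kurtosis minus squared skewness be less than 3. We also obtain the asymptotics of every principal axis up to a factor $1+o(1)$. They show that the axis-by-axis law known for Gaussian populations fails on a set of finite samples of positive measure.

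## 1 Introduction

Given data points $x_i\in\mathbb R^d$, a function $G$ and a bandwidth $h$, the BMS algorithm [1], [2] starts from $y_{0,i}=x_i$ and iterates
$$
y_{t+1,i}=\frac{\sum_jG\big(\frac{y_{t,i}-y_{t,j}}h\big)\,y_{t,j}}{\sum_jG\big(\frac{y_{t,i}-y_{t,j}}h\big)}.\tag{1}
$$
Points with a common limit form a *cluster*. Yamasaki and Tanaka [3] proved, for a large class of kernels, that the diameter of a cluster decays at least cubically. This describes the size of the cluster, and we ask about its shape. If every principal axis is rescaled to unit length after each step, does the picture converge, and to what? How different can the lengths of the axes be?

For a Gaussian population, Carreira-Perpiñán [4] showed that the shape stays Gaussian and the axes evolve independently. We show that finite samples behave differently. The square of the first principal component acts on all the short axes and limits how fast they can shrink. Depending on the kurtosis, it can also bend the standardized cluster onto an exact parabola. The main tool is a lower bound on the Jacobian of (1), which shows that almost no trajectory approaches a degenerate shape at a doubly exponential rate.

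Section 2 fixes the assumptions and notation, and Section 3 reviews earlier work. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2 Preparation

### 2.1 Basic Assumptions on Kernel

The following is assumed throughout.

**Assumption 1.** $G(x)=\varphi(|x|^2/2)\,\mathbb 1(|x|<\beta)$, where $\beta\in(0,\infty]$ and $\varphi(u)=\int e^{-\alpha u}\mu(d\alpha)$ for a probability measure $\mu$ on $(0,\infty)$ with a finite exponential moment.

This covers the Gaussian, logistic and Cauchy kernels of [3, Table 1]. It also covers their truncations, which can yield several clusters. Absorbing $h$ into $G$ and changing the unit of length, we take $h=1$ and $\varphi'(0)=-1$. Put
$$b=\frac{3\varphi''(0)-1}{4}\ge\frac12 .$$
The Gaussian kernel has $b=1/2$.

### 2.2 Principal-Axis Representation

Consider one cluster, with $n\ge2$ points, and let $p=\min\{d,n-1\}$. Equip $\mathbb R^n$ with $\langle f,g\rangle=\frac1n\sum_if_ig_i$. Let $H$ be the subspace of mean-zero vectors and $\Pi$ the orthogonal projection onto it. Products of vectors in $\mathbb R^n$ are entrywise, and $f\otimes g$ is the map $x\mapsto\langle g,x\rangle f$.

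**Definition 1 (Axes and shape).** Let $Y:\mathbb R^d\to H$ be the matrix whose rows are the centered points. Write its singular value decomposition as
$$Y=\sum_{k=1}^p\sigma_k\,f_k\otimes e_k,\qquad\sigma_1\ge\dots\ge\sigma_p\ge\sigma_{p+1}:=0 .$$
The principal standard deviations $\sigma_k$ are the *axes*. The standardized principal components $(f_1,\dots,f_p)$ are the *shape*.

**Definition 2 (Quadratic residual).** Let $m=f_1^2-1\in H$. For $1\le j\le p$, put
$$v^{(j)}=\sqrt b\,\Big(m-\sum_{k\le j}\langle m,f_k\rangle f_k\Big),\qquad c_j=|v^{(j)}|^2 .$$

In particular $c_1=b(\mathrm{kurt}-\mathrm{skew}^2-1)$, where $\mathrm{skew}=\langle f_1^3,1\rangle$ and $\mathrm{kurt}=\langle f_1^4,1\rangle$.

## 3 Review of Previous Work

### 3.1 Convergence of Finite Samples

Cheng [2] proved convergence to a single point for positive $G$. Non-smoothly truncated kernels are treated in [3, Theorem 9]. We need the following form of these results.

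**Proposition 1.** Every sequence $(y_{t,i})_t$ converges. From some time on, points in different clusters have zero mutual weight.

This is a case of Lorenz's theorem [5] on averaging by stochastic matrices with positive diagonals, symmetric zero patterns, and nonzero entries bounded away from zero. Under these conditions all points converge, and two points that interact infinitely often have the same limit.

Theorems 8 and 9 of [3] bound the distance of the whole configuration from its limit by a constant times the cube of the previous distance. Dong et al. [6] obtained a similar upper bound for pure self-attention. Neither bound distinguishes the axes or constrains the shape.

### 3.2 Gaussian Population

For a Gaussian population and the Gaussian kernel, each axis obeys [4]
$$\sigma_k(t+1)=\frac{\sigma_k(t)^3}{1+\sigma_k(t)^2}.\tag{2}$$
The limit of $\log\sigma_k(t)/\log\sigma_1(t)$ can therefore be any number in $[1,\infty)$.

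### 3.3 Shapes Produced by a Fixed Matrix

Repeated averaging by a fixed matrix produces the shape of its leading eigenvectors, as when a random polygon becomes an ellipse [7]. Eigenvectors of kernel matrices often trace horseshoes [8]. In the flat limit of a smooth kernel on the line they become orthogonal polynomials [9], and Lemma 1 below is an expansion of this kind.

This might suggest that a thin cluster tends to the curve $(x,x^2,x^3,\dots)$, with $\sigma_k\approx\sigma_1^k$. In (1), however, the matrix changes with the points, and Theorem 1 shows that these exponents almost never occur when $p\ge3$.

## 4 Shape Analysis

Theorems 1–3 and Corollary 1 hold for Lebesgue-almost every data set, and for each of its clusters with at least two points.

### 4.1 Square Law

**Theorem 1 (Square law).** The limits $\lambda_k=-\lim_t3^{-t}\log\sigma_k(t)$ exist, and there is $r\in\{1,\dots,p\}$ such that
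$$0<\lambda_1<\dots<\lambda_r<2\lambda_1,\qquad\lambda_k=2\lambda_1\quad(r<k\le p).$$
In particular, $\sigma_p(t)\ge\sigma_1(t)^{2+o(1)}$.

A null set must be excluded. Under the Gaussian kernel, the four vertices of a rectangle obey $\sigma_k\mapsto\sigma_k\tanh\sigma_k^2$, so $\lambda_2/\lambda_1$ can be arbitrarily large. Almost every perturbation of a rectangle has $\lambda_2/\lambda_1\le2$.

### 4.2 Limit Shape and Exact Rates

**Theorem 2 (Limit shape).** With a suitable choice of signs, $f_k(t)$ converges to a vector $\bar f_k$ for every $k\le p$. Let $c=\lim_tc_r(t)$. If $r<p$, then $0<c<1$ and
$$\bar f_1^{\,2}=1+\sum_{k\le r}\langle\bar f_1^{\,2},\bar f_k\rangle\bar f_k+\sqrt{c/b}\;\bar f_{r+1}.\tag{3}$$
If $r=p$ and $n\ge d+2$, then $\bar f_1^{\,2}\notin\operatorname{span}(1,\bar f_1,\dots,\bar f_p)$.

Equation (3) places all $n$ standardized limit points on one parabolic cylinder, which is a parabola when $d=2$.

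**Theorem 3 (Exact rates).** One has
$$
\begin{aligned}
\log\sigma_k(t)&=-\lambda_k3^t+o(1)&&(1\le k\le r),\\
\log\sigma_{r+k}(t)&=-2\lambda_13^t+R_k(t)+o(1)&&(1\le k\le p-r),
\end{aligned}
$$
where $R_k$ is a polynomial of degree $2k-1$ with leading coefficient $4^{k-1}\log c/(2k-1)!$.

Thus the relation $\sigma_k(t+1)/\sigma_k(t)^3\to1$ predicted by (2) holds for $k\le r$, while this ratio tends to infinity for $k>r$. We also obtain, for almost all data, the pointwise estimate left open after Theorem 8 of [3].

**Corollary 1.** Let $\bar y$ be the limit of the cluster. For each of its points, $|y_{t+1,i}-\bar y|/|y_{t,i}-\bar y|^3\to\bar f_{1,i}^{\,-2}<\infty$.

### 4.3 Kurtosis Threshold

For $1\le j\le p$, let
$$\varepsilon_j=\max\{\sigma_1^2/\sigma_j,\ \sigma_2/\sigma_1,\ \dots,\ \sigma_{j+1}/\sigma_j\}.$$

**Theorem 4 (Threshold).** Fix $n,d,j$ and $\delta>0$. Almost every $n$-point data set with sufficiently small $\varepsilon_j$ forms one cluster, with $r\ge j$ and $\lambda_k=-\log\sigma_k(0)+O(\varepsilon_j^2)$ for $k\le j$. If $j<p$, then moreover, in terms of the initial data:

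- (a) $c_j+\sigma_{j+1}^2/\sigma_1^4\le1-\delta$ implies $r=j$;
- (b) $c_j\ge1+\delta$ implies $r>j$.

Condition (a) can be met because $c_j$ is small when $f_1$ is nearly two-valued. Hence every $r\in\{1,\dots,p\}$ occurs with positive measure, and the factor 2 in Theorem 1 is optimal.

For $j=1$ the threshold is $\mathrm{kurt}-\mathrm{skew}^2=1+1/b$. With the Gaussian kernel, the Gaussian population lies exactly on it.

**Corollary 2.** Take the Gaussian kernel, $d\ge2$, and $x_i=(\epsilon Z_{i1},\epsilon^3Z_{i2},\dots,\epsilon^3Z_{id})$, where $Z_1,\dots,Z_n$ are i.i.d. with a density. Then $\lim_{n\to\infty}\lim_{\epsilon\to0}\Pr(r=1)$ equals $1$, $\frac12$ or $0$ when $Z_{11}$ is uniform, Gaussian or Laplace, respectively.

## 5 Proof of Theoretical Results

A sequence is *negligible*, written $\mathrm{neg}$, if it is $O(e^{-\eta3^t})$ for some $\eta>0$. It is *moderate* if it is eventually positive and equals $e^{o(3^t)}$. In one-step estimates, the constants in $O(\cdot)$, $\lesssim$ and $C$ depend only on $n,d,G$, and a prime on a quantity denotes its value after one step.

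### 5.1 Reduction to a Small Cluster

For a graph on the data indices, consider the map (1) with untruncated weights on its edges and on the diagonal, and zero weights elsewhere. This map is real analytic. Its derivative tends to the identity when a configuration of distinct points is dilated to infinity, because $\varphi(u)\to0$ and $u\varphi'(u)\to0$. Its Jacobian is thus nonzero almost everywhere, so preimages of null sets are null.

The BMS map agrees at each point with one of these finitely many maps, so it has the same property. By Proposition 1, it suffices to prove the theorems for almost every single cluster that is *small*, meaning $0<\sigma_p\le\sigma_1\le\sigma_*$ for a sufficiently small constant $\sigma_*$. The assertions of Theorems 1–3 are unaffected by a shift of time.

For a small cluster with centered points $y_i$, put
$$w_{ij}=\varphi(|y_i-y_j|^2/2),\quad W=(w_{ij}/n),\quad s=W1,\quad P=\operatorname{diag}(s)^{-1}W,\quad A=\Pi P|_H .$$
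The centered update is $Y'=F(Y):=AY$. Also put $B=YY^*$ and $\rho_i=|y_i|^2$.

### 5.2 One-Step Estimates

**Lemma 1.** One has $A=(I+K_1)(B+b\sigma_1^4\,m\otimes m+E)(I+K_2)$, where $K_1,K_2=O(\sigma_1^2)$ and $E=O(\sigma_1^2\sigma_2^2+\sigma_1^6)$.

*Proof.* Let $a=\varphi''(0)$, $\bar\rho=\langle\rho,1\rangle$ and $B^{(2)}=((y_i\cdot y_j)^2/n)$. Taylor expansion gives $1/s=1+(\rho+\bar\rho)/2+O(\sigma_1^4)$ and, for unit $f\in H$,
$$Wf=Bf-\tfrac12\langle\rho,f\rangle+\tfrac a2\Big[\tfrac14\langle\rho^2,f\rangle+\tfrac12\langle\rho,f\rangle\rho-\rho Bf-B(\rho f)+B^{(2)}f\Big]+O(\sigma_1^6).$$
Multiplying and centering, we get
$$A=B+K_1B+BK_2+\tfrac{a-1}4\,\Pi\rho\otimes\Pi\rho+\tfrac a2\,\Pi B^{(2)}+O(\sigma_1^6)$$
with $K_1,K_2=O(\sigma_1^2)$. Substitute $y_i\cdot y_j=\sigma_1^2f_{1,i}f_{1,j}+O(\sigma_2^2)$ in the fourth and fifth terms, and use $\frac{a-1}4+\frac a2=b$. ∎

**Lemma 2.** There is $\chi\in\mathbb R^n$ with $\chi=1+O(\sigma_1^2)$ such that, for all $\psi\in\mathbb R^n$,
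$$\langle\psi,W\psi\rangle\gtrsim\sum_k\sigma_k^2\langle\psi,\chi f_k\rangle^2+\sigma_1^4\langle\psi,\chi f_1^2\rangle^2.\tag{4}$$
Consequently, for every unit $f\in H$ and $k\le p$,
$$|Af|^{1/2}\gtrsim\sigma_k\big(|\langle f,f_k\rangle|-C\sigma_1^2\big),\qquad|Af|^{1/2}\gtrsim\sigma_1^2\big(|\langle f,m\rangle|-C\sigma_1^2\big).\tag{5}$$

*Proof.* Expanding $e^{\alpha y_i\cdot y_j}$ gives
$$\langle\psi,W\psi\rangle=\int\sum_{l\ge0}\frac{\alpha^l}{l!}\Big\|\frac1n\sum_i\psi_ie^{-\alpha\rho_i/2}y_i^{\otimes l}\Big\|^2\mu(d\alpha).$$
Keep the term $l=1$ and the $e_1\otimes e_1$ component of the term $l=2$. Restrict $\alpha$ to a compact subinterval of $(0,\infty)$ of positive $\mu$-measure. Jensen's inequality gives (4), with $\chi$ the average of $e^{-\alpha\rho/2}$ over that interval.

For (5), take $\psi=f-\langle s,f\rangle/\langle s,1\rangle=f+O(\sigma_1^2)$. Since $s\psi\in H$ and $P\psi-Af$ is constant, we have $\langle\psi,W\psi\rangle=\langle s\psi,Af\rangle\lesssim|Af|$. ∎

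The max–min principle gives
$$\sigma_k'\ge\sigma_k\min\{|Af|:f\in\operatorname{span}(f_1,\dots,f_k),\ |f|=1\}.\tag{6}$$
By (5), $\sigma_k'\gtrsim\sigma_k^3$, and by Lemma 1, $\sigma_1'\lesssim\sigma_1^3$. So small clusters remain small. For a suitable $C$, the sequence $3^{-t}\log(\sigma_k(t)/C)$ is nondecreasing, while $3^{-t}\log(C\sigma_1(t))$ is negative and nonincreasing. Hence all $\lambda_k$ exist and lie in $(0,\infty)$.

For $v\in H$ and a symmetric operator $D$ on $H$, define
$$T_v(D)=(D+v\otimes v)\,D\,(D+v\otimes v).$$

**Lemma 3.** Let $a_k=\sigma_1\cdots\sigma_k$.

(i) If $\sigma_k\ge\sigma_1^2$, then $a_k'=a_k^3(1+O(\sigma_1^4/\sigma_k^2))$.

(ii) Suppose that $\varepsilon=\varepsilon_j$ is small. Put $v=v^{(j)}$ and $D=\sigma_1^{-4}\sum_{k>j}\sigma_k^2f_k\otimes f_k$. Then $f_k'=\pm f_k+O(\varepsilon)$ for $k\le j$, and
$$v'=v+O(\varepsilon),\qquad D'=T_v(D)+O\big(\varepsilon(1+\|D\|)^3\big).$$

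*Proof.* Since $A=B+O(\sigma_1^4)$, the exterior powers satisfy $\wedge^kA=\wedge^kB+O(a_k^2\sigma_1^4/\sigma_k^2)$ when $\sigma_k\ge\sigma_1^2$. Therefore
$$\wedge^kY'=\wedge^k(BY)+O(a_k^3\sigma_1^4/\sigma_k^2).$$
Taking norms proves (i). In the setting of (ii), comparing top singular vectors shows that $f_1\wedge\dots\wedge f_k$ changes by $O(\varepsilon)$, up to sign, for each $k\le j$. This gives the claims on $f_k'$ and $v'$.

Now let $j<p$. Write $B=B_0+\sigma_1^4D$, where $B_0$ has rank $j$, and let $\iota x=f_1\wedge\dots\wedge f_j\wedge x$. For $X=O(1+\|D\|)$, expansion in powers of $X$ gives
$$\wedge^{j+1}(B_0+\sigma_1^4X)=a_j^2\sigma_1^4\big[\iota X\iota^*+O(\varepsilon^2(1+\|D\|))\big],$$
because $\sigma_1^4(1+\|D\|)\le2\varepsilon^2\sigma_j^2$. Apply this to $X=D$ and to $X=D+b\,m\otimes m+E/\sigma_1^4$. Note that $E/\sigma_1^4=O(\varepsilon^2)$, that $\sqrt b\,\iota m=\iota v$, and that $\iota^*\iota$ is the projection onto $\{f_1,\dots,f_j\}^\perp$. From $B'=ABA^*$ and Lemma 1,
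$$\wedge^{j+1}B'=a_j^6\sigma_1^{12}\big[\iota T_v(D)\iota^*+O(\varepsilon^2(1+\|D\|)^3)\big].$$
On the other hand, $\iota'^*(\wedge^{j+1}B')\iota'=a_j'^2\sigma_1'^4D'$ exactly. Use (i) and $\iota'=\pm\iota+O(\varepsilon)$. ∎

### 5.3 Non-Concentration of Trajectories

Put $\omega(Y)=\prod_{l\le n-1,\,k\le d}\sigma_{\min(l,k)}=\prod_{k\le p}\sigma_k^{\,n+d-2k}$.

**Lemma 4 (Jacobian bound).** Every small $Y$ satisfies $|\det\mathrm dF(Y)|\gtrsim\omega(Y)^2$.

*Proof.* Let $V:\mathbb R^d\to H$ be a variation, and let $\pi_i=s_i/\sum_js_j=1/n+O(\sigma_1^2)$. In this proof, $y_i$ and $u_i$ denote the rows of $Y$ and $V$ with their $\pi$-means subtracted. This is allowed because (1) commutes with translations.

The matrix $\Lambda V$ with rows $s_iu_i$ is centered, and $\Lambda$ is a linear map of norm $O(1)$. We bound the quadratic form $q(V)=\langle\Lambda V,\mathrm dF(Y)V\rangle$ from below. Put
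$$S_{ij}=y_i\cdot u_j+y_j\cdot u_i,\qquad\zeta_i=\sum_jP_{ij}\,y_j\cdot u_i,\qquad q_0=\sum_{i,j}w_{ij}\,u_i\cdot u_j .$$
Differentiating (1) and symmetrizing in $i,j$ gives
$$n^2q(V)=q_0+\frac12\sum_{i,j}\varphi'\Big(\frac{|y_i-y_j|^2}2\Big)\Big(\frac{S_{ii}+S_{jj}}2-S_{ij}\Big)(S_{ij}-\zeta_i-\zeta_j).$$
The factor $\varphi'$ equals $-n^2\pi_i\pi_j+O(\sigma_1^2)$, and $\sum_j\pi_jS_{ij}=0$. So the second term is
$$\frac{n^2}2\sum_{i,j}\pi_i\pi_jS_{ij}^2+O\big(\sigma_1^2\|S\|^2+\|S\|\,|\zeta|\big).$$
Since $0\preceq W\preceq I$, we have $|W\psi|^2\le\langle\psi,W\psi\rangle$. Hence
$$\zeta_i=\sum_j(P_{ij}-\pi_j)S_{ij}-y_i\cdot\sum_jP_{ij}u_j=O\big(\sigma_1^2\|S\|+\sigma_1\sqrt{q_0}\big).$$
It follows that $q(V)\gtrsim q_0+\|S\|^2$.

Complete $(f_k)$ and $(e_k)$ to orthonormal bases, and let $V_{lk}=\langle f_l,Ve_k\rangle$. Apply (4) to each coordinate in $q_0$. Centering the rows and columns of $S$ gives $n(YV^*+VY^*)$. Together these yield
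$$q(V)\gtrsim\sum_{l<k}\sigma_l^2\big(V_{lk}+\ell_{lk}(V)\big)^2+\sum_{l\ge k}\sigma_k^2\Big(V_{lk}+\frac{\sigma_l}{\sigma_k}V_{kl}\Big)^2 .$$
Here $l\le n-1$ and $k\le d$, the $\ell_{lk}$ are linear forms of norm $O(\sigma_1^2)$, and the term with $V_{kl}$ is absent for $l>p$.

The $(n-1)d$ linear forms in parentheses have determinant $2^p+O(\sigma_1^2)$, so $\det q\gtrsim\omega^2$. By the Ostrowski–Taussky inequality [10], a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Apply this to $\Lambda^*\mathrm dF(Y)$. ∎

Let $\nu$ be the measure $\prod_kd\log\sigma_k\,df\,de$ on configurations, where $df$ and $de$ are the invariant probability measures on orthonormal $p$-frames. The Jacobian of the singular value decomposition gives
$$dY=C\prod_k\sigma_k^{|n-1-d|+1}\prod_{k<l}(\sigma_k^2-\sigma_l^2)\,d\nu\le C\omega\,d\nu.\tag{7}$$
Let $\nu_t$ be the restriction of $\nu$ to $\{e^{-4^t}\le\sigma_p\le\sigma_1\le1\}$. Its mass is at most $4^{pt}$.

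**Lemma 5.** Let $\mathcal Z_t$ be Borel sets with $\nu_t(\mathcal Z_t)=\mathrm{neg}$. For almost every small $Y$, the iterate $Y_t=F^t(Y)$ lies in $\mathcal Z_t$ for only finitely many $t$.

*Proof.* The fibers of an analytic map restricted to a compact semialgebraic set have a uniformly bounded number of connected components [11, Section 3]. Small preimages under $F$ are isolated by Lemma 4. Hence $F^t$ is at most $C^t$-to-one on small configurations.

Since $\lambda_p<\infty$, we may intersect $\mathcal Z_t$ with the region defining $\nu_t$. Suppose then that $\nu(\mathcal Z_t)=O(e^{-\eta3^t})$. Because $3^{-t}\log\omega(Y_t)$ converges, the small configurations are covered by countably many sets
$$\mathcal E=\{Y:|\log\omega(Y_t)+\xi3^t|\le\eta3^t/4+M\text{ for all }t\},\qquad\xi\in\mathbb Q_{\ge0},\ M\in\mathbb N .$$
On $\mathcal E$, Lemma 4 and the identity $2\sum_{\tau<t}3^\tau=3^t-1$ give $|\det\mathrm dF^t|\ge e^{-(\xi+\eta/4)3^t-O(t)}$. By (7), the set $F^t(\mathcal E)\cap\mathcal Z_t$ has volume $O(e^{-(\xi+3\eta/4)3^t})$. The area formula now gives
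$$\operatorname{vol}\{Y\in\mathcal E:Y_t\in\mathcal Z_t\}\le e^{-\eta3^t/2+O(t)} .$$
The Borel–Cantelli lemma completes the proof. ∎

**Lemma 6.** Along almost every small trajectory, the following sequences are moderate: $1-\sigma_{k+1}/\sigma_k$ for $k<p$; $|\langle m,f_k\rangle|$ for $2\le k\le p$; $|f_{1,i}|$ for each $i$; and $c_p$ if $p<n-1$.

*Proof.* All these quantities are bounded. By Lemma 5, applied for each rational $\eta>0$, it suffices to show that the set where one of them is at most $e^{-\eta3^t}$ has negligible $\nu_t$-measure. This is immediate for the first quantity.

The others are absolute values of polynomials in the frame $(f_k)$. They are invariant under sign changes, which permute the components of the frame manifold transitively. None vanishes identically. This is clear for $f_{1,i}$. For the other two, choose $f_1$ with at least three distinct entries, so that $v^{(1)}\neq0$. We may then choose $f_k$ parallel to $v^{(1)}$ or, if $p<n-1$, all $f_k$ orthogonal to it.

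Finally, by Weierstrass preparation, a nonzero analytic function $\Phi$ on a compact connected analytic manifold satisfies $\operatorname{vol}\{|\Phi|\le\epsilon\}=O(\epsilon^\theta)$ for some $\theta>0$. ∎

From now on, trajectories are assumed to satisfy the conclusion of Lemma 6.

### 5.4 Proof of Theorem 1

Suppose that $k$ is the least index with $\lambda_k>2\lambda_1$, and let $\theta=|\langle m,f_k\rangle|$. Every unit $f\in\operatorname{span}(f_1,\dots,f_k)$ satisfies
$$\theta\le|\langle f,m\rangle|+C\sum_{l<k}|\langle f,f_l\rangle| .$$
Since $\theta$ is moderate and $\sigma_1^2$ is negligible, (5) and (6) give, for large $t$,
$$\sigma_k'\gtrsim\sigma_k\,\theta^2\min\{\sigma_{k-1},\sigma_1^2\}^2 .$$
Taking exponents yields $3\lambda_k\le\lambda_k+4\lambda_1$, a contradiction. Thus $\lambda_p\le2\lambda_1$.

Let $r$ be the number of exponents below $2\lambda_1$. For $k\le r$, Lemma 3(i) gives $\log\sigma_k(t+1)=3\log\sigma_k(t)+\mathrm{neg}$. Dividing by $3^{t+1}$ and summing the tail, we get
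$$\log\sigma_k(t)=-\lambda_k3^t+\mathrm{neg}\qquad(k\le r).\tag{8}$$
If $\lambda_k=\lambda_{k+1}$ for some $k<r$, then $1-\sigma_{k+1}/\sigma_k$ would be negligible, contrary to Lemma 6. ∎

### 5.5 Proof of Theorems 2 and 3

By Theorem 1, $\varepsilon_r$ is negligible. Apply Lemma 3(ii) with $j=r$, and write $v_t,D_t$ for its quantities at time $t$. With suitable signs,
$$f_k(t)=\bar f_k+\mathrm{neg}\quad(k\le r),\qquad v_t=v+\mathrm{neg},\qquad c=|v|^2.\tag{9}$$
If $r<n-1$, then $c_r(t)$ is moderate by Lemma 6, so (9) forces $c>0$. Together with (8), this proves both theorems when $r=p$.

Assume $r<p$. The nonzero eigenvalues of $D_t$ are moderate by Theorem 1, so
$$D_{t+1}=T_{v_t}(D_t)+\mathrm{neg}=T_v(D_t)+\mathrm{neg}.\tag{10}$$

**Lemma 7.** For almost every trajectory with $r<p$, one has $c<1$ and $D_t\to0$.

*Proof.* **Step 1: $D_t$ is bounded and $c<1$.** Testing $(D+v\otimes v)D^{1/2}$ on a top eigenvector of $D\succeq0$ shows that $\|T_v(D)\|\ge\|D\|^3$. If $\|D_t\|\ge2$ at a sufficiently late time, (10) would force doubly exponential growth. Since $\|D_t\|$ is moderate, it is therefore bounded.

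The sequence $\theta_t=\langle v,D_tv\rangle$ is moderate by Lemma 6, and
$$\theta_{t+1}=\langle v,D_t(D_t+c)^2v\rangle+\mathrm{neg}\ge c^2\theta_t+2\theta_t^2+\mathrm{neg}.$$
If $c\ge1$, then eventually $\theta_{t+1}\ge\theta_t+\theta_t^2$, which contradicts boundedness.

**Step 2: limit points.** Let $\Psi(D)=\frac14\operatorname{tr}D^2+\frac12\langle v,Dv\rangle-\frac12\operatorname{tr}D$ and $M=D+v\otimes v$. Direct expansion gives
$$\Psi(T_v(D))-\Psi(D)=\tfrac14\|T_v(D)-D\|_F^2+\tfrac12\operatorname{tr}\big[(M-I)^2(M+I)D\big].$$
Both terms are nonnegative, and by (10) they are summable along $(D_t)$. Hence $D_{t+1}-D_t\to0$, and every limit point satisfies $MD=D$.

An eigenvector $f$ of such a $D$ with eigenvalue $\xi>0$ satisfies $(1-\xi)f=\langle f,v\rangle v$. So, with $\hat v=v/|v|$,
$$D=Q+\delta\,\hat v\otimes\hat v,$$
where $Q$ is an orthogonal projection with $Qv=0$, and $\delta\in\{0,1-c\}$. The limit set is connected, so $\delta$ and $\operatorname{rank}Q$ are constant on it.

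**Step 3: $Q=0$.** Suppose not, and let $Q_t$ be the spectral projection of $D_t$ for the eigenvalues near 1. Then $Q_tv\to0$. Let $f$ be a unit eigenvector in the range of $Q_t$, with eigenvalue $\xi$, and let $\theta=\langle f,v\rangle$. By Lemma 6, $|\theta|$ is moderate. Thus (10) gives
$$(D_{t+1}-\xi^3)f=\theta\big(\xi^2+(D_t+v\otimes v)D_t\big)v+\mathrm{neg}=\theta\big((1+\delta)v+o(1)\big).$$
On the range of $I-Q_{t+1}$, the operator $D_{t+1}-\xi^3$ has a uniformly bounded inverse. Since $D_{t+1}v\to\delta v$, we obtain $(I-Q_{t+1})f=-\theta\big(\frac{1+\delta}{1-\delta}v+o(1)\big)$. Therefore
$$\langle f,Q_{t+1}v\rangle=\theta\Big(1+c\,\frac{1+\delta}{1-\delta}+o(1)\Big).$$
Summing squares over these eigenvectors gives $|Q_{t+1}v|\ge(1+c/2)|Q_tv|>0$ for large $t$, a contradiction.

**Step 4: $\delta=1-c$ occurs only on a null set.** We combine Lemma 5 with the cone argument of stable manifold theory. Fix $v_*$ with $c_*=|v_*|^2\in(0,1)$, and put $M_*=\hat v_*\otimes\hat v_*$ and $D_*=(1-c_*)M_*$. The derivative of $T_{v_*}$ at $D_*$ is
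$$\Delta\mapsto(1-c_*)(\Delta M_*+M_*\Delta)+M_*\Delta M_* .$$
It is self-adjoint for the Frobenius inner product. It multiplies $M_*$ by $3-2c_*$, and it has norm at most $1-c_*$ on $M_*^\perp$.

Choose a small convex neighborhood $\mathcal U$ of $(D_*,v_*)$ on which the derivative in $D$ differs from this map by at most $(1-c_*)/2$. Countably many such neighborhoods cover all the points $(D_*,v_*)$. Fix $r$, $\mathcal U$, a time $t_0$ and a rational $\eta>0$. By inner regularity, it suffices to show that a compact set $\mathcal E$ of initial configurations is null if its trajectories satisfy, for all $t\ge t_0$,
$$(D_t,v_t)\in\mathcal U,\qquad\|D_{t+1}-T_{v_t}(D_t)\|+|v_{t+1}-v_t|\le e^{-\eta3^t}.$$

Take two trajectories from $\mathcal E$ whose singular value decompositions at some time $t\ge t_0$ differ only in $\sigma_{r+1}$. They have the same $v_t$, so their vectors $v_\tau$ differ by $O(e^{-\eta3^t})$ for all $\tau\ge t$. Let $\Delta_\tau$ be the difference of their operators $D_\tau$. Let $g_\tau$ be the norm of its component along $M_*$ minus the norm of its component in $M_*^\perp$. The derivative bounds give
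$$g_{\tau+1}\ge(2-c_*)g_\tau-O(e^{-\eta3^t}).$$
As $g_\tau$ is bounded, it follows that $g_t\le O(e^{-\eta3^t})$.

Now $\Delta_t$ is a multiple of $f_{r+1}\otimes f_{r+1}$, which is close to $M_*$ if $\mathcal U$ is small. Hence $g_t\ge\|\Delta_t\|/2$. Since $\sigma_{r+1}^2/\sigma_1^4$ is close to $1-c_*$, the two values of $\log\sigma_{r+1}$ differ by $O(e^{-\eta3^t})$, uniformly over such pairs. Fubini's theorem gives $\nu_t(F^t(\mathcal E))=\mathrm{neg}$. Lemma 5 with $\mathcal Z_t=F^t(\mathcal E)$ shows that $\mathcal E$ is null. ∎

To separate the short axes from one another, we use Golub–Kahan bidiagonalization [12]. At time $t$, let
$$U=\sigma_1^{-2}\sum_{k>r}\sigma_kf_k\otimes e_k,\qquad J=\begin{pmatrix}0&U\\U^*&0\end{pmatrix}\quad\text{on }H\oplus\mathbb R^d,$$
so that $D_t=UU^*$. The spectral measure of $J$ at $q_1=v_t/|v_t|$ has atoms at $\pm\sigma_k/\sigma_1^2$ for $k>r$, each of weight $b\langle m,f_k\rangle^2/(2c_r)$. If $p<n-1$, it also has an atom at 0 of weight $c_p/c_r$.

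Let $L+1$ be the number of atoms. The Lanczos process from $q_1$ gives orthonormal vectors $q_1,\dots,q_{L+1}$, alternately in $H$ and $\mathbb R^d$, whose span contains the range of $J$. In this basis $J$ is tridiagonal, with zero diagonal and off-diagonal entries $z_1,\dots,z_L>0$. Put $z_0=|v_t|$, $z_i=0$ for $i>L$, and $\bar z_j=\max_{i\ge j}z_i$.

Replacing $U$ by $(D_t+v_t\otimes v_t)U$ replaces $D_t$ by $T_{v_t}(D_t)$, and $J$ by
$$J^+=J^3+z_0^2z_1(q_1\otimes q_2+q_2\otimes q_1).$$
Let $z_i^+,q_i^+$ be the Lanczos data of $J^+$ from $q_1$. We claim that
$$z_i(t+1)=z_i^+(1+\mathrm{neg}),\qquad q_i(t+1)=q_i^++\mathrm{neg}\quad\text{for odd }i.\tag{11}$$
Indeed, the Gram determinant $\mathcal H_i$ of $q_1,Jq_1,\dots,J^iq_1$ is a polynomial in $(D_t,q_1)$. By the Cauchy–Binet formula, it is a sum of products of weights and squared differences of atoms. So it is moderate for $i\le L$, by Lemma 6. With $\mathcal H_{-1}=1$, one has $z_i^2=\mathcal H_i\mathcal H_{i-2}/\mathcal H_{i-1}^2$, and for odd $i$ the vector $(\mathcal H_{i-1}\mathcal H_{i-2})^{1/2}q_i$ is a polynomial in $(D_t,q_1)$. Thus (9) and (10) imply (11).

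**Lemma 8.** Let $1\le j\le L$, and suppose that $\bar z_i\le\epsilon z_{i-1}$ for $1\le i\le j$, with $\epsilon$ small. Then
$$z_i^+=z_{i-1}^2z_i(1+O(\epsilon^2)),\quad q_i^+=q_i+O(\epsilon^2)\quad(1\le i\le j),\qquad\bar z_{j+1}^+=O(\bar z_j^3).$$

*Proof.* The nonzero entries of $J^+$ above the diagonal are
$$J^+_{i,i+1}=z_i(z_{i-1}^2+z_i^2+z_{i+1}^2),\qquad J^+_{i,i+3}=z_iz_{i+1}z_{i+2}.$$
Let $\tilde z_i=z_i$ for $i<j$ and $\tilde z_i=\bar z_j$ for $i\ge j$, and put $\zeta_i=z_i/\tilde z_i\le1$. Define $\Gamma=\operatorname{diag}(\gamma_i)$ by $\gamma_1=1$ and $\gamma_i\gamma_{i+1}=\tilde z_{i-1}^2\tilde z_i$. Then $\gamma_{i+2}\le\gamma_i$. The matrix $X=\Gamma^{-1}J^+\Gamma^{-1}$ has entries
$$X_{i,i+1}=\zeta_i\,\frac{z_{i-1}^2+z_i^2+z_{i+1}^2}{\tilde z_{i-1}^2},\qquad X_{i,i+3}=\zeta_i\zeta_{i+1}\zeta_{i+2}\,\frac{\tilde z_i^2}{\tilde z_{i-1}^2}.$$
Set $\kappa_k=1$ for $k\le j$ and $\kappa_k=\zeta_j$ for $k>j$. Then $X$ is bounded, $X_{ik}=0$ when $k-i$ is even, and
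$$X_{ik}=\kappa_k\big(\mathbb 1(k=i+1)+O(\epsilon^2)\big)\qquad(i\le j,\ k>i).\tag{12}$$

For $i=1,\dots,j-1$ and $k=i+3,i+5,\dots$ in turn, annihilate the entry $(i,k)$ of $J^+$ by a rotation $R$ of the coordinates $i+1$ and $k$. Earlier zeros are preserved. By (12), the angle is $O(\epsilon^2\kappa_k\gamma_k/\gamma_{i+1})$.

The rotation replaces $X$ by $\tilde RX\tilde R^{\top}$, where $\tilde R=\Gamma^{-1}R\Gamma$. Since $\gamma_k\le\gamma_{i+1}$, we have $\tilde R=I+O(\epsilon^2)$, and the entries of $\tilde R$ linking indices $\le j$ with indices $>j$ are $O(\epsilon^2\zeta_j)$. Hence all the listed properties of $X$ persist.

After these rotations, the first $j$ basis vectors are $q_1^+,\dots,q_j^+$, and each has moved by $O(\epsilon^2)$. For $i\le j$, the coefficient $z_i^+$ is the norm of row $i$ to the right of the diagonal. By (12), it equals $\gamma_i\gamma_{i+1}\zeta_i(1+O(\epsilon^2))$, as claimed. The later coefficients are bounded by the norm of the block with indices $>j$, whose entries are $O(\bar z_j^3)$. ∎

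We now show by induction that $\bar z_j(t)/z_{j-1}(t)\to0$ for all $j\le L$. The case $j=1$ is Lemma 7. If the claim holds up to some $j<L$, then Lemma 8 and (11) give
$$z_j(t+1)\sim z_{j-1}^2z_j,\qquad\bar z_{j+1}(t+1)=o(z_{j-1}^2)\max\{z_j,\bar z_{j+1}\},$$
with the right sides evaluated at time $t$. So $\theta_t=\bar z_{j+1}(t)/z_j(t)$ satisfies $\theta_{t+1}\le o(1)\max\{1,\theta_t\}$ and tends to zero.

Put $\epsilon_t=\max_{1\le i\le L}z_i(t)/z_{i-1}(t)$. Lemma 8 with $j=L$ gives
$$z_i(t+1)=z_{i-1}(t)^2z_i(t)\big(1+O(\epsilon_t^2)+\mathrm{neg}\big).\tag{13}$$
In one step, $z_1/z_0$ is multiplied by $c+o(1)$ and each later ratio by $o(1)$. Thus $\epsilon_t$ decays exponentially, and the $q_i(t)$ with odd $i\le L$ converge.

Take logarithms in (13), and recall that $\log z_0=\frac12\log c+\mathrm{neg}$. By induction on $i$, the sequence $\log z_i(t)$ is a polynomial of degree $i$ with leading coefficient $2^{i-1}\log c/i!$, plus an exponentially small error.

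Finally, $q_2,q_4,\dots,q_{2(p-r)}$ form an orthonormal basis of the row space of $U$, and
$$Uq_{2k}=z_{2k-1}\big(q_{2k-1}+O(\epsilon_t)\big).$$
The top singular values and vectors of the exterior powers of $U$ therefore give
$$\frac{\sigma_{r+k}}{\sigma_1^2}=z_{2k-1}(1+O(\epsilon_t)),\qquad f_{r+k}=\pm q_{2k-1}+O(\epsilon_t).$$
With (8), the first relation proves Theorem 3. The second proves that the shape converges, with $\bar f_{r+1}=v/\sqrt c$, which is (3). ∎

### 5.6 Proof of Theorem 4

Write $\varepsilon=\varepsilon_j$. Since $\sigma_1\le\varepsilon$, the data form a small cluster. Lemma 3 gives
$$\sigma_k'=\sigma_k^3(1+O(\varepsilon^2))\quad(k\le j),\qquad\sigma_{j+1}'^{\,2}\lesssim(\sigma_1^4+\sigma_{j+1}^2)^3 .$$
Hence $\varepsilon'=O(\varepsilon^3)$. So $\varepsilon(t)$ is negligible and $\sum_t\varepsilon(t)=O(\varepsilon(0))$. This gives $r\ge j$, the estimate of $\lambda_k$, and $c_j(t)=c_j(0)+O(\varepsilon(0))$ for all $t$.

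In case (a), Lemma 3(ii) gives $\|D'\|\le(\|D\|+c_j)^2\|D\|+O(\varepsilon)$ as long as $\|D\|\le1$. By induction, $\|D_t\|\le\|D_0\|+O(\varepsilon(0))$ and $\|D_t\|+c_j(t)\le1$ for all $t$. Thus $\sigma_{j+1}(t)\le\sigma_1(t)^2$, so $r=j$.

In case (b), $\lim_tc_j(t)>1$, so Theorem 2 excludes $r=j$. ∎

### 5.7 Proof of Corollaries 1 and 2

The centroid moves by $O(\sigma_1^3)$ in one step, and $\sigma_2/\sigma_1\to0$. Hence $|y_{t,i}-\bar y|=\sigma_1(t)(|\bar f_{1,i}|+o(1))$. Lemma 6 and (9) show that $\bar f_{1,i}\neq0$, and Corollary 1 follows from (8).

For Corollary 2, let $\epsilon\to0$. Almost surely, $\varepsilon_1\to0$, $\sigma_2/\sigma_1^2\to0$, and $f_1$ tends, up to sign, to the standardized sample $(Z_{i1})_i$. This sample has $\mathrm{kurt}-\mathrm{skew}^2\neq3$ almost surely. Theorem 4 and dominated convergence give
$$\Pr(r=1)\to\Pr(\mathrm{kurt}-\mathrm{skew}^2<3).$$
As $n\to\infty$, the statistic tends to $9/5$ in the uniform case and to $6$ in the Laplace case. In the Gaussian case, $\sqrt n(\mathrm{kurt}-\mathrm{skew}^2-3)$ converges in law to $N(0,24)$. ∎

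## 6 Conclusion

For almost all data, a cluster contracting under the BMS algorithm has a limit shape, and its axes fall into two groups. The first $r$ follow the cubic law of the Gaussian population. The others share the exponent $2\lambda_1$ and are separated by factors $e^{-\Theta(t)},e^{-\Theta(t^3)},e^{-\Theta(t^5)},\dots$. When the second group is nonempty, the limit shape lies on a parabolic cylinder. Table 1 lists the thresholds for thin clusters.

**Table 1.** Threshold $1+1/b$ on $\mathrm{kurt}-\mathrm{skew}^2$ for $r=1$.

| Kernel | $b$ | Threshold |
|---|---|---|
| Gaussian | $1/2$ | $3$ |
| Logistic | $113/160$ | $273/113$ |
| Cauchy | $7/8$ | $15/7$ |

The results concern exact arithmetic, with constants depending on $n$ and $d$. Lemmas 2 and 4 use positive definiteness of the weights, so polynomial kernels such as the biweight and triweight are not covered.
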